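# Nonparametric Bayesian regression for rough surfaces on arbitrary designs

Claude

*Autonomous unpublished manuscript*

A function on the unit cube in $d\ge2$ dimensions is observed with error at $N$ arbitrary points, and loss is squared error averaged over those points. Barry (1986) bounded the risk of a Bayes estimate under a Brownian sheet prior, assuming a square integrable mixed derivative. We replace this assumption by membership of a Besov ball of mixed smoothness $s$ with indices $p,q$. For $0<s<1$, $p>2/s$ and $q\ge2$ we find the exact order of the risk of his estimate at the worst design, under the best choice of smoothing parameters. For $1\le p,q\le\infty$, $s>1/p$ and Gaussian errors we find the exact order of the minimax risk at the worst design. Its logarithmic factor changes form at $s=1/2$, and Barry's estimate misses it by a power of $\log N$. When $p,q\ge2$, the Bayes estimate for another Gaussian prior attains the minimax order on every design, with errors that are only uncorrelated. With Gaussian errors of known variance, one estimate attains it without knowledge of $s,p,q$.

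*Key words and phrases.* Bayes estimate, Brownian sheet, mixed smoothness, least favourable design, discrepancy.

## 1. Introduction and summary

Fix $d\ge2$ and suppose that

$$y_i=F(x_i)+e_i,\qquad i=1,\dots,N.$$

The design $X=(x_1,\dots,x_N)$ is any sequence in $[0,1]^d$, with repetitions allowed. The loss of an estimate $\hat F$ is

$$R(\hat F,F)=\frac1N\sum_{i=1}^N\bigl(\hat F(x_i)-F(x_i)\bigr)^2 .$$

We use one of two assumptions on the errors.

**(U)** They are uncorrelated, with mean zero and variance $v>0$.

**(G)** They are independent $N(0,v)$.

Barry (1986) put independent Brownian priors, with variances $v_u$, on the terms of the analysis of variance decomposition of $F$. Let $H$ be the space of functions whose mixed derivatives $\partial^uF$, $u\subset\{1,\dots,d\}$, are square integrable. For $d=2$, $F\in H$ and errors satisfying (U), his Theorem 5.1 gives $ER=O(N^{-1/2})$ on any design. His Corollary 6.3 gives $O(N^{-2/3}(\log N)^{2/3})$ on regular grids. His simulations suggest that the estimate is most competitive for rough functions, such as a product of two Brownian motions. The theorems do not apply to that example.

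Here we keep the design arbitrary and allow $F$ to be rough. Let $\mathcal B=\mathcal B^s_{p,q}$ be the unit ball of the Besov space of mixed smoothness, defined in Section 2. The space $H$ corresponds to $s=1$, $p=q=2$, and the mixed Hölder classes to $p=q=\infty$. Throughout,

$$L=(\log N)^{d-1}$$

and $N$ is sufficiently large. Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $d,s,p,q,v$ and the wavelets of Section 2. They never depend on the design.

The estimates are described in Section 3. In Section 4 we prove:

**THEOREM A.** *Let $0<s<1$, $2/s<p\le\infty$ and $2\le q\le\infty$. Let $\hat F$ be Barry's estimate, and put*

$$\tau_N=N^{-2s/(2s+1)}L^{(s+2-2/q)/(2s+1)}.$$

*(i) There is a choice of the $v_u$, depending only on $N,d,s,q$, such that under (U) we have $ER(\hat F,F)\lesssim\tau_N$ for every design and every $F\in\mathcal B$.*

*(ii) For each large $N$ there are a design and an $F\in\mathcal B$ such that*

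$$\inf_{(v_u)}ER(\hat F,F)\gtrsim\tau_N\ \text{ under (U)},\qquad E\inf_{(v_u)}R(\hat F,F)\gtrsim\tau_N\ \text{ under (G)}.$$

The last inequality covers every data-based choice of the smoothing parameters, including generalised cross validation. To do better one must change the estimate. In Sections 5 to 7 we prove:

**THEOREM B.** *Let $1\le p,q\le\infty$ and $s>1/p$, and put*

$$\rho_N=\begin{cases}
N^{-2s/(2s+1)}L^{(2s+1-2/q)/(2s+1)},& s>1/2,\\[2pt]
N^{-1/2}(L\log\log N)^{1-1/q},& s=1/2,\\[2pt]
N^{-2s/(2s+1)}L^{(2-2/q)/(2s+1)},& s<1/2.
\end{cases}$$

*Under (G),*

$$\sup_X\ \inf_{\hat F}\ \sup_{F\in\mathcal B}ER(\hat F,F)\asymp\rho_N .$$

*If $p,q\ge2$, the upper bound is attained under (U) by the Bayes estimate for a Gaussian prior that does not depend on the design. Under (G) with $v$ known, it is attained for all the above $s,p,q$ by one estimate that does not depend on them.*

In the range of Theorem A, Barry's estimate therefore loses exactly the factor $L^{\min(s,1-s)/(2s+1)}$ if $s\ne1/2$. If $s=1/2$ it loses $L^{1/4}(\log\log N)^{1/q-1}$.

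For example, Brownian paths have Besov smoothness $1/2$ with $q=\infty$ and any finite $p$ [Ciesielski, Kerkyacharian and Roynette (1993)]. Barry's product of Brownian motions thus lies almost surely in a multiple of $\mathcal B^{1/2}_{p,\infty}$. On this class, with $d=2$ and $p>4$, the two orders are

$$\tau_N=N^{-1/2}(\log N)^{5/4},\qquad \rho_N=N^{-1/2}\log N\,\log\log N .$$

Most later work assumes an evenly spread design. Lin (2000) obtained the optimal order in tensor product Sobolev spaces for design densities bounded above and below. Neumann (2000) studied wavelet thresholding under mixed smoothness. Suzuki (2019) gave upper bounds for mixed Besov balls that are sharp up to logarithmic factors, and a lower bound for uniform random designs that has the order $\rho_N$ when $s>1/2$. Zhang, Li, Lu and Lin (2023) treat kernel ridge regression for functions outside the reproducing kernel space, under conditions tied to the design distribution.

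Two known routes lead to bounds for arbitrary designs. The first bounds the effective dimension of the prior, as in Janz, Akhavan and Tsybakov (2026). Combined with uniform tail estimates like those of Cobos, Kühn and Sickel (2016), it readily extends Barry's grid rate to all designs when $F\in H$. We do not claim that case as new.

The second route uses entropy in the uniform norm, and it loses a power of $\log N$. For $q=\infty$ and $1/p<s<1/2$, Temlyakov and Ullrich (2022) bound the $m$th entropy number by a multiple of $m^{-s}(\log m)^{d-1+s}$. Under (G) this yields the risk bound $\rho_N(\log N)^{2s/(2s+1)}$. They also meet an iterated logarithm in their upper bounds at $s=1/2$. For $s>1/2$, uniform entropy numbers have recently been determined by Bilyk, Neumayer and Ullrich (2026), and they exceed their $L_2$ counterparts by a logarithmic factor.

Theorem B removes these losses. It also shows that the change at $s=1/2$ belongs to the statistical problem. For $s\le1/2$ and $q\ge2$, the worst design is strictly harder than the uniform one (see the note in Section 6).

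## 2. The smoothness classes

Fix a compactly supported orthonormal Daubechies pair $\phi,\psi$ of class $C^2$ or smoother. For $k\in\mathbb Z$ put $\psi_{0k}(t)=\phi(t-k)$ and $\psi_{jk}(t)=\psi(2^{j-1}t-k)$, $j\ge1$. For multi-indices $j\in\mathbb N_0^d$ and $k\in\mathbb Z^d$ put

$$\psi_{jk}(x)=\prod_i\psi_{j_ik_i}(x_i),\qquad |j|=\sum_ij_i .$$

We call $j$ a *layer* and $|j|$ its *level*. The number of layers of level $n$ is $\asymp(n+1)^{d-1}$. Let $\Lambda_j$ be the set of $k$ for which the support of $\psi_{jk}$ meets the cube. Then

$$|\Lambda_j|\lesssim2^{|j|},\qquad \sup_x\sum_k\bigl(|\psi_{jk}(x)|+\psi_{jk}(x)^2\bigr)\lesssim1.\tag{2.1}$$

For $s>1/p$, the class $\mathcal B^s_{p,q}$ consists of the functions $F=\sum_j\sum_{k\in\Lambda_j}c_{jk}\psi_{jk}$ on $[0,1]^d$ with

$$\|(b_j)\|_q\le1,\qquad b_j=2^{(s-1/p)|j|}\|c_j\|_p,\qquad c_j=(c_{jk})_k .$$

The series converges absolutely and uniformly, and $|c_{jk}|\le1$. If the wavelets are smooth enough relative to $s$, this is the unit ball, in an equivalent norm, of the usual space $S^s_{p,q}B$ on the cube [Vybíral (2006)]. Our proofs use only the definition just given. Other radii are handled by rescaling the observations.

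By Hölder's inequality,

$$\|c_j\|_2\lesssim b_j2^{|j|(1/2-s)}\qquad(p\ge2).\tag{2.2}$$

The wavelet characterisation of $H^1(\mathbb R)$, applied in each variable, gives for $G=\sum g_{jk}\psi_{jk}$

$$\sum_u\|\partial^uG\|_{L_2}^2\lesssim\sum_j2^{|j|}\|g_j\|_2^2.\tag{2.3}$$

The following cut-off device is familiar from real interpolation. Temlyakov and Ullrich (2022) use interpolation for a similar purpose.

**LEMMA 2.1.** *Let $p>2$, $0<\delta\le s$, $n\ge0$ and $F\in\mathcal B$. In each layer with $|j|=n+i$, $i\ge1$, delete the coefficients with $|c_{jk}|\le b_j2^{-sn-\delta i}$. Call the result $G=\sum g_{jk}\psi_{jk}$. Then*

$$\|F-G\|_\infty\lesssim2^{-sn}(n+1)^{(d-1)(1-1/q)},$$

*with a constant that may depend on $\delta$. For $|j|=n+i$, $i\ge1$, we have $g_j=0$ if $p=\infty$, and otherwise*

$$\|g_j\|_2^2\le b_j^2\,2^{n(1-2s)-\gamma i},\qquad \gamma=sp-1-(p-2)\delta .$$

**PROOF.** By (2.1) and Hölder's inequality, the terms deleted at level $n+i$ have uniform norm $\lesssim2^{-sn-\delta i}(n+i+1)^{(d-1)(1-1/q)}$. Sum over $i$. If $p=\infty$, every coefficient above level $n$ is deleted. If $p<\infty$, use $\sum_kc_{jk}^21\{|c_{jk}|>t\}\le t^{2-p}\|c_j\|_p^p$. □

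## 3. The Bayes estimates

We identify a function with its vector of values at the design points, and write $\|\cdot\|$ for the Euclidean norm. A centred Gaussian prior with covariance matrix $K$ at these points gives the Bayes estimate

$$Ay,\qquad A=K(K+vI)^{-1}.$$

It minimises $\|y-g\|^2+v\|g\|_K^2$, where $\|g\|_K^2=g'K^+g$ on the range of $K$ and is infinite elsewhere. The minimum is $y'(I-A)y$. Define

$$D(K,F)=\frac1N\Bigl[\min_g\bigl(\|F-g\|^2+v\|g\|_K^2\bigr)+v\operatorname{tr}A\Bigr].$$

**LEMMA 3.1.** *Under (U), $ER(Ay,F)\le D(K,F)$. If $K=K_1+K_2$ with both terms nonnegative definite, then*

$$\operatorname{tr}A\le\sum_{i=1}^2\operatorname{tr}K_i(K_i+vI)^{-1}\le\operatorname{rank}K_1+v^{-1}\operatorname{tr}K_2 .$$

**PROOF.** Since $0\le A\le I$,

$$N\,ER=\|(I-A)F\|^2+v\operatorname{tr}A^2\le F'(I-A)F+v\operatorname{tr}A .$$

The trace bound follows from $(K+vI)^{-1}\le(K_i+vI)^{-1}$. □

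This lemma is standard; compare Theorem 1 of Janz, Akhavan and Tsybakov (2026).

**The Brownian sheet prior.** Barry's prior is the sum of a constant with variance $v_0\to\infty$ and a Gaussian process with covariance

$$Q(x,x')=\sum_{u\ne\emptyset}v_u\prod_{i\in u}h(x_i,x_i'),\qquad v_u>0,$$

where

$$h(a,b)=1-\max(a,b)+\frac{a^2+b^2}2-\frac23=\sum_{k\ge1}\frac{2\cos(\pi ka)\cos(\pi kb)}{(\pi k)^2}.$$

The estimate minimises $\|y-G\|^2+P(G)$ over $H$, where

$$P(G)=\sum_{u\ne\emptyset}\frac v{v_u}\int\Bigl(\int\partial^uG\,dx_{u^c}\Bigr)^2dx_u .$$

Write $Q$ also for the covariance matrix at the design points, and put $\Pi=I-\mathbf 1\mathbf 1'/N$ and $Q_c=\Pi Q\Pi$. Minimising first over the constant shows that the smoothing matrix is

$$A=I-\Pi+Q_c(Q_c+vI)^{-1},\qquad I-A=v(Q_c+vI)^{-1}\Pi.\tag{3.1}$$

**The series priors.** Put $\bar n=\lceil(\log N)^2\rceil$. Take sets $S_j\subset\Lambda_j$ and numbers $\theta_j>0$ for $|j|\le\bar n$, and write $S=\{(j,k):k\in S_j\}$. The series prior $(S,\theta)$ gives the $\psi_{jk}$, $|j|\le\bar n$, independent centred normal coefficients. Their variance is $1$ on $S$ and $\theta_j$ off $S$.

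Let $G=\sum_{|j|\le\bar n}\sum_k g_{jk}\psi_{jk}$ with $|g_{jk}|\le1$, and put

$$a_j^2=\sum_{k\notin S_j}g_{jk}^2 .$$

Apply Lemma 3.1 with $K_1$ the contribution of $S$, and use (2.1). On every design this gives

$$D(K,F)\lesssim\|F-G\|_\infty^2+\frac{|S|}N+\sum_{|j|\le\bar n}\Bigl(\frac{a_j^2}{N\theta_j}+\theta_j\Bigr).\tag{3.2}$$

## 4. Asymptotics: the Brownian sheet prior

We begin with a form of Barry's Theorem 5.1 that makes no smoothness assumption on $F$.

**THEOREM 4.1.** *Assume (U). For every design, every bounded $F$, every $G\in H$ and every $m\ge2$, Barry's estimate satisfies*

$$ER(\hat F,F)\le\|F-G\|_\infty^2+\frac{P(G)}N+C_d(\log m)^{d-1}\Bigl(\frac{vm}N+\frac{\max_uv_u}m\Bigr).$$

**PROOF.** Let $\chi_k$, $k\in\mathbb N_0^d$, be the orthonormal tensor cosine basis, which is bounded by $2^{d/2}$. Put $[k]=\prod_i\max(k_i,1)$. Then

$$Q(x,x')=\sum_{k\ne0}v_{u(k)}\pi^{-2|u(k)|}[k]^{-2}\chi_k(x)\chi_k(x'),\qquad u(k)=\{i:k_i\ne0\}.\tag{4.1}$$

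There are $O(m(\log m)^{d-1})$ indices with $[k]\le m$. Hence $\sum_{[k]>m}[k]^{-2}=O(m^{-1}(\log m)^{d-1})$.

Apply Lemma 3.1 to $K=Q+v_0\mathbf 1\mathbf 1'$, placing the constant and the terms with $[k]\le m$ in $K_1$. We have $v\|G\|_K^2\le P(G)+v(\int G)^2/v_0$. Now let $v_0\to\infty$. □

For the rest of this section assume the conditions of Theorem A. Choose

$$M=2^n\asymp(NL^{3/2-2/q})^{1/(2s+1)},\qquad\theta_*=\frac{M^2}{NL}.$$

Then

$$M^{-2s}L^{2-2/q}\asymp M\sqrt L/N\asymp\tau_N.\tag{4.2}$$

**PROOF OF THEOREM A(i).** Take every $v_u$ equal to $\theta_*$, and take $G$ from Lemma 2.1. Since $sp>2$, we can choose $\delta$ so that $\gamma>1$ when $p$ is finite. Use (2.2) up to level $n$ and Lemma 2.1 above it. Since $s<1$ and $q\ge2$,

$$\sum_j2^{|j|}\|g_j\|_2^2\lesssim M^{2-2s}L^{1-2/q}.$$

By (2.3), $P(G)/N\lesssim M^{-2s}L^{2-2/q}$. The same bound holds for $\|F-G\|_\infty^2$. Apply Theorem 4.1 with $m=M/\sqrt L$, and use (4.2). □

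For the lower bound we use a design that contains a good cubature rule. Such a rule integrates functions in $H$ very accurately, but it makes a comparatively large error on a suitable rough function. A fit with a small penalty therefore cannot follow that function.

For a probability measure $\mu$ on the cube, put $\Delta_\mu(t)=\mu([0,t))-\prod_it_i$. Roth (1980) proved that for every $k\ge2$ there are $k$ points in $[0,1)^d$ whose empirical measure satisfies

$$\|\Delta_\mu\|_{L_2}\le C_dk^{-1}(\log k)^{(d-1)/2}.\tag{4.3}$$

Let $\mu_1$ and $\mu_2$ be such measures, with $M/2$ and $N_1=\lfloor N/2^{d+2}\rfloor$ points respectively.

For $\sigma\in\{0,1\}^d$, let $\Phi_\sigma$ send $x_i$ to $x_i/2$ if $\sigma_i=0$, and to $1-x_i/2$ if $\sigma_i=1$. The design contains each of the $2^d$ images of each point of $\mu_2$ once. It contains each image of each point of $\mu_1$ exactly $\lfloor2N_1/M\rfloor$ times. This leaves $N_2\ge N/2$ points, which are chosen in Lemma 4.3. Write $\theta$ for the variance $v_{\{1,\dots,d\}}$ of the highest interaction.

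**LEMMA 4.2.** *There is an $F\in\mathcal B$ such that $\|(I-A)F\|^2\gtrsim N\tau_N$ whenever $\theta\le\theta_*$. This holds for all values of the other $v_u$ and any choice of the last $N_2$ points.*

**PROOF.** (i) *A contrast with small prior variance.* Let

$$\nu=\sum_\sigma(-1)^{|\sigma|}(\mu_2-\mu_1)\circ\Phi_\sigma^{-1}.$$

Spreading each mass equally over its replicates gives a vector $w$ with $\int G\,d\nu=w'G$ for all $G$, and $\|w\|\lesssim N^{-1/2}$.

The measure $\nu$ annihilates every function that is constant in some coordinate. In particular $\Pi w=w$. In $w'Qw$ only the highest interaction remains, and in that term we may replace $h(a,b)$ by $1-\max(a,b)$. Thus

$$w'Qw=\theta\int\nu([0,t))^2\,dt .$$

For $a\in[0,1)$ and almost every $t\in[0,1]$,

$$1\{a/2<t\}-1\{1-a/2<t\}=1\{a<2\min(t,1-t)\}.$$

The map $t\mapsto2\min(t,1-t)$ preserves Lebesgue measure. Hence, by (4.3),

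$$w'Qw=\theta\|\Delta_{\mu_2}-\Delta_{\mu_1}\|_{L_2}^2\lesssim\theta L/M^2.\tag{4.4}$$

(ii) *A rough function.* We follow the construction of Bakhvalov (1972). Fix a smooth $\beta\ge0$, not identically zero, supported in $(0,1)$. For $|j|=n$, divide $[0,1)^d$ into the $M$ boxes $\prod_i[k_i2^{-j_i},(k_i+1)2^{-j_i})$. Let $E_j$ index those that contain no point of $\mu_1$, so that $|E_j|\ge M/2$. Put

$$f(x)=\alpha\sum_{|j|=n}\sum_{k\in E_j}\prod_i\beta(2^{j_i}x_i-k_i),\qquad F(x)=f(2x),\qquad\alpha=c_0M^{-s}L^{-1/q}.$$

We check that $F\in\mathcal B$ if $c_0$ is small. In one dimension,

$$\|\psi_{j'k'}\|_{L_2}^{-2}\sum_k\bigl|\langle\beta(2^{j+1}\cdot-k),\psi_{j'k'}\rangle\bigr|\lesssim2^{-(j'-j)_+}.$$

For $j'\le j$ this holds because the bumps are bounded and have disjoint supports. For $j'>j$ only boundedly many bumps contribute, and we use $\int\psi=0$ and the smoothness of $\beta$. Taking products over the coordinates gives

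$$b_{j'}\lesssim\alpha M^s\sum_{|j|=n}\prod_i2^{s(j_i'-j_i)-(j_i'-j_i)_+}.$$

The sequence $2^{sl-l_+}$, $l\in\mathbb Z$, is summable because $0<s<1$. Young's inequality now gives $\|b\|_q\lesssim\alpha M^sL^{1/q}=c_0$. Fix $c_0$ so that $F\in\mathcal B$.

Put $a=\alpha L$, so that $a^2\asymp\tau_N$. Then $\|F\|_\infty\lesssim a$ and $\int f\asymp a$. The function $F$ is supported in $(0,1/2)^d$, and $f$ vanishes at the points of $\mu_1$. Hence $w'F=\int f\,d\mu_2$. Integration by parts gives

$$\Bigl|\int f\,d\mu_2-\int f\Bigr|\le\|\partial_1\cdots\partial_df\|_{L_2}\|\Delta_{\mu_2}\|_{L_2}\lesssim aM\sqrt L/N=o(a).$$

Therefore $w'F\gtrsim a$.

(iii) *The bias.* Let $r=(I-A)F$ and $\varepsilon=\|r\|/\sqrt N$. By (3.1), $\Pi r=r$ and $\Pi AF=Q_cr/v$. Hence

$$r'Q_cr=v\,r'AF\le v\|r\|\,\|F\|\lesssim N\varepsilon a .$$

By the Cauchy–Schwarz inequality and (4.4), for $\theta\le\theta_*$,

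$$a\lesssim w'F=w'r+v^{-1}w'Q_cr\lesssim\varepsilon+(\theta LM^{-2}N\varepsilon a)^{1/2}\le\varepsilon+(\varepsilon a)^{1/2}.$$

It follows that $\varepsilon\gtrsim a$. □

**LEMMA 4.3.** *The last $N_2$ points can be chosen so that $\operatorname{tr}A^2\gtrsim N\tau_N$ whenever $\theta>\theta_*$, for all values of the other $v_u$.*

**PROOF.** Consider the $k$ with all $k_i\ge1$ and $[k]\le M/\sqrt L$. Their number is $D\asymp M\sqrt L\asymp N\tau_N$. Let $V$ be the $D\times D$ matrix of averages of $\chi_k\chi_l$ over the last $N_2$ points.

For independent uniform points,

$$E\operatorname{tr}(V-I)^2\le4^dD^2/N_2=o(D).$$

So there is a choice of points for which at least $D/2$ eigenvalues of $V$ exceed $1/2$. By (4.1), $Q$ then has at least $D/2$ eigenvalues exceeding

$$\theta_*\pi^{-2d}LM^{-2}N/4=\pi^{-2d}/4 .$$

By interlacing, $Q_c$ has at least $D/2-1$ such eigenvalues. Now use (3.1). □

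**PROOF OF THEOREM A(ii).** Take the design and the function just constructed. The two lemmas give $E\|Ay-F\|^2\gtrsim N\tau_N$ for every $(v_u)$. This is the first assertion.

For the second, we reduce to finitely many matrices. A collection of $l\ge k$ real polynomials of degree at most $N$ in $k$ variables has at most $(8eNl/k)^k$ sign patterns, zeros included [Warren (1968); Goldberg and Jerrum (1995)]. Apply this, with $k=2^d-1$, to the polynomials in $(v_u)$ given by

$$\det(Q_c+vI)\,(A_{ii'}-t),\qquad1\le i,i'\le N,\quad t\in N^{-2}\mathbb Z\cap[-1,1].$$

Two parameter values with the same sign pattern give matrices whose entries differ by at most $N^{-2}$. Thus there is a set $\mathcal A$ of at most $N^{C}$ smoothing matrices such that every $A$ is within $1/N$ of $\mathcal A$ in operator norm.

The variable $Z_A=\|Ay-F\|$ is a 1-Lipschitz function of $e$. Under (G), Gaussian concentration gives $\operatorname{Var}Z_A\le v$ and

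$$E\max_{A\in\mathcal A}(EZ_A-Z_A)\le(2v\log|\mathcal A|)^{1/2}.$$

Since $N\tau_N$ grows like a power of $N$, we obtain

$$E\inf_{(v_u)}Z_A\ge c(N\tau_N)^{1/2}-C(\log N)^{1/2}-E\|y\|/N\gtrsim(N\tau_N)^{1/2}.$$

Jensen's inequality completes the proof. □

## 5. Asymptotics: the series prior

From now on $1\le p,q\le\infty$ and $s>1/p$. Write $\rho=\rho_N$, and put

$$m=\lceil N\rho\rceil,\qquad n_0=\lfloor\log_2(m/L)\rfloor,\qquad n_1=\lfloor\log_2m\rfloor .$$

The risk will be determined by the levels in

$$W=\begin{cases}\{n_0\},&s>1/2,\\ \{n_0,\dots,n_1\},&s=1/2,\\ \{n_1\},&s<1/2.\end{cases}$$

The number $\Gamma=2^{n(1/2-s)}$ is the same for all $n\in W$. Let $T$ be the number of layers with $|j|\in W$. Then $T\asymp L$ if $s\ne1/2$, and $T\asymp L\log\log N$ if $s=1/2$. In each of the three cases, substitution gives

$$\Gamma T^{1-1/q}\asymp\rho\sqrt N.\tag{5.1}$$

Let $t_j$ be the distance from $|j|$ to $W$. For $t\ge1$ there are $O(L(1+t)^{d-1})$ layers with $t_j=t$. Hence $\sum_j(1+t_j)^{-d-1}\lesssim T$. For fixed $\epsilon>0$ and $F\in\mathcal B$, Hölder's inequality gives

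$$\sum_jb_j2^{-\epsilon t_j}\lesssim T^{1-1/q},\qquad\text{and, if }q\ge2,\qquad\sum_jb_j^22^{-\epsilon t_j}\lesssim T^{1-2/q}.\tag{5.2}$$

Let $S^0$ be the set of all $(j,k)$ with $|j|\le n_0$. Then $|S^0|\lesssim m$.

**THEOREM 5.1.** *Let $p,q\ge2$, $s>1/p$, and assume (U). The Bayes estimate for the series prior with*

$$S=S^0,\qquad\theta_j=\frac{\rho}{T(1+t_j)^{d+1}}$$

*satisfies $ER(\hat F,F)\lesssim\rho_N$ for every design and every $F\in\mathcal B$.*

The proof uses the following lemma. We state it for all $p$ and $q$, since it is needed again in Section 7.

**LEMMA 5.2.** *There is an $\epsilon>0$, depending only on $s$ and $p$, with the following property. For each $F\in\mathcal B$ there are a set $S$ and a function $G=\sum_{|j|\le\bar n}\sum_kg_{jk}\psi_{jk}$, with $g_{jk}\in\{0,c_{jk}\}$, such that*

*(a) $\|F-G\|_\infty^2\lesssim\rho$;*

*(b) $a_j\lesssim\Gamma b_j2^{-\epsilon t_j}$, where $a_j$ is as in (3.2);*

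*(c) $|S|+\sum_j\log\binom{|\Lambda_j|}{|S_j|}\lesssim m$.*

*If $p\ge2$, then $S=S^0$.*

**PROOF OF THEOREM 5.1.** We have $\sum_j\theta_j\lesssim\rho$. By (b), (5.2) and (5.1),

$$\sum_j\frac{a_j^2}{N\theta_j}\lesssim\frac{T\Gamma^2}{N\rho}\sum_jb_j^2(1+t_j)^{d+1}2^{-2\epsilon t_j}\lesssim\frac{\Gamma^2T^{2-2/q}}{N\rho}\lesssim\rho .$$

By (a) and (c), the other terms of (3.2) are also $O(\rho)$. Apply Lemma 3.1. □

**PROOF OF LEMMA 5.2.** Put $\delta=s-1/p$. The levels above $\bar n$ have total uniform norm

$$\lesssim\sum_{n>\bar n}n^{d-1}2^{-\delta n}=o(1/N),$$

and we discard them. We always take $S\supset S^0$, so that $a_j=0$ for $|j|\le n_0$.

(i) *The case $p\ge2$, $s>1/2$.* Keep all remaining coefficients and take $S=S^0$. Then (b) follows from (2.2), with $\epsilon=s-1/2$.

(ii) *The case $s\le1/2$.* Here $p>2$. Take $S=S^0$, and apply Lemma 2.1 with $n=n_1$ and the present $\delta$. For finite $p$ this gives $\gamma=2\delta$. So (b) holds above level $n_1$.

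For $n_0<|j|\le n_1$, (2.2) gives

$$a_j\lesssim\Gamma b_j2^{-(1/2-s)(n_1-|j|)}.$$

This is (b) when $s<1/2$. It is also (b) when $s=1/2$, since then $t_j=0$. Finally, by Lemma 2.1 and (5.1),

$$\|F-G\|_\infty^2\lesssim m^{-2s}L^{2-2/q}+o(1/N)\lesssim\Gamma^2T^{2-2/q}/m\lesssim\rho .$$

(iii) *The case $p<2$.* Here $s>1/2$. Keep all remaining coefficients. We choose $S$ as in the compression scheme of Birgé and Massart (2000); see Akakpo (2016) for tensor wavelets. For $|j|=n_0+i$, $i\ge1$, let $S_j$ index the

$$k_j=\min\bigl(|\Lambda_j|,\lceil2^{n_0-\delta i}\rceil\bigr)$$

coefficients of largest modulus. If $k_j=|\Lambda_j|$ then $a_j=0$. Otherwise each coefficient outside $S_j$ has modulus at most $k_j^{-1/p}\|c_j\|_p$, and so

$$a_j\le k_j^{1/2-1/p}\|c_j\|_p\le\Gamma b_j2^{-\delta i(3/2-1/p)}\le\Gamma b_j2^{-\delta i/2}.$$

The inequality $\binom lk\le(el/k)^k$ gives

$$k_j+\log\binom{|\Lambda_j|}{k_j}\lesssim(2^{n_0-\delta i}+1)(1+i).$$

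The sum over these layers is at most a multiple of $2^{n_0}L$ plus a power of $\log N$. This proves (c). □

## 6. The least favourable design

We now show that the order $\rho_N$ cannot be reduced. The design has only $m$ distinct points. The wavelet coefficients are chosen to be dependent, so that the contributions of different layers add with the same sign at these points.

**THEOREM 6.1.** *Let $1\le p,q\le\infty$, $s>1/p$, and assume (G). For every large $N$ there is a design on which*

$$\inf_{\hat F}\sup_{F\in\mathcal B}ER(\hat F,F)\gtrsim\rho_N .$$

**PROOF.** (i) *The design and the prior.* Let $z_1,\dots,z_m$ be independent and uniform on the cube. Repeat each point $\lfloor N/m\rfloor$ or $\lceil N/m\rceil$ times, with fixed multiplicities that sum to $N$. Let $\xi\sim N(0,I_m)$ be independent of $z$.

Let $\lambda=(j,k)$ range over the indices with $|j|\in W$ and all $j_i\ge j_0$ for which $\psi_\lambda$ is supported inside the cube. If the constant $j_0\ge1$ is large enough, this involves $\asymp T$ layers, with $\asymp2^{|j|}$ indices in each. These functions are orthogonal on the cube, and $\int\psi_\lambda^2=2^{d-|j|}$. Put

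$$w_\lambda=(\psi_\lambda(z_i))_{i\le m},\qquad\sigma_\lambda^2=m2^{-|j|}\ge1,\qquad\zeta=\eta\,\Gamma T^{-1/q}m^{-1/2},$$

where $\eta>0$ is a small constant. Define

$$F=\sum_\lambda c_\lambda\psi_\lambda,\qquad c_\lambda=\zeta\sigma_\lambda\sin U_\lambda,\qquad U_\lambda=\xi'w_\lambda/\sigma_\lambda .$$

The use of a bounded odd function of Gaussian projections is borrowed from proofs of Grothendieck's inequality.

Since $|c_\lambda|\le\eta T^{-1/q}2^{-s|j|}$, we have $F\in\mathcal B$ surely when $\eta$ is small. By (5.1), $\zeta T\asymp\eta\sqrt\rho$. Write $f=(F(z_i))_{i\le m}=\sum_\lambda c_\lambda w_\lambda$. In the rest of the proof, expectations include $z$ and $\xi$, and constants do not depend on $\eta$.

(ii) *The correlation of $f$ with $\xi$.* Given $z$, the variable $U_\lambda$ is centred normal with variance $\omega_\lambda=\|w_\lambda\|^2/\sigma_\lambda^2$. Gaussian integration by parts gives

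$$E(\xi'f\mid z)=\zeta\sum_\lambda\sigma_\lambda^2\,\omega_\lambda e^{-\omega_\lambda/2}.$$

We have $E\omega_\lambda=2^d$ and $\operatorname{Var}\omega_\lambda\le m\sigma_\lambda^{-4}\int\psi_\lambda^4\lesssim\sigma_\lambda^{-2}\le1$. By Jensen's inequality under the size-biased law of $\omega_\lambda$,

$$E\,\omega_\lambda e^{-\omega_\lambda/2}\ge E\omega_\lambda\cdot\exp\Bigl(-\frac{E\omega_\lambda^2}{2E\omega_\lambda}\Bigr)\gtrsim1 .$$

Since $\sum_\lambda\sigma_\lambda^2\asymp mT$, it follows that

$$E\,\xi'f\ge c_1\eta m\sqrt\rho.\tag{6.1}$$

(iii) *The size of $f$.* For centred jointly normal $U,U'$,

$$E\sin U\sin U'=e^{-(\operatorname{Var}U+\operatorname{Var}U')/2}\sinh\operatorname{Cov}(U,U').$$

This has modulus at most $|\operatorname{Cov}(U,U')|$. With $\kappa(x,x')=\sum_\lambda\psi_\lambda(x)\psi_\lambda(x')$, we obtain

$$E(\|f\|^2\mid z)\le\zeta^2\sum_{\lambda,\lambda'}(w_\lambda'w_{\lambda'})^2=\zeta^2\sum_{i,l}\kappa(z_i,z_l)^2 .$$

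By (2.1), each term with $i=l$ is $O(T^2)$. For $i\ne l$, orthogonality gives

$$E\kappa(z_i,z_l)^2=\sum_\lambda\Bigl(\int\psi_\lambda^2\Bigr)^2\lesssim\sum_{|j|\in W}2^{-|j|}\lesssim L2^{-n_0}\lesssim T^2/m .$$

Therefore

$$E\|f\|^2\lesssim\zeta^2mT^2\lesssim\eta^2m\rho.\tag{6.2}$$

(iv) *The Bayes risk.* Let $\bar f$ and $\bar\xi$ be the conditional means of $f$ and $\xi$ given $(y,z)$. A law with mean $a$ has Kullback–Leibler divergence at least $\|a\|^2/2$ from $N(0,I_m)$. Hence $\frac12E\|\bar\xi\|^2$ is at most the conditional mutual information of $\xi$ and $y$ given $z$. That information is in turn at most the mean divergence of the law of $y$ given $(\xi,z)$ from $N(0,vI)$. Thus

$$E\|\bar\xi\|^2\le v^{-1}\lceil N/m\rceil E\|f\|^2\lesssim\rho^{-1}E\|f\|^2 .$$

Since $E\|\bar f\|^2\le E\|f\|^2$, (6.2) now gives

$$E\,\xi'f=E\,\xi'(f-\bar f)+E\,\bar\xi'\bar f\le\bigl(mE\|f-\bar f\|^2\bigr)^{1/2}+C_1\eta^2m\sqrt\rho .$$

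Fix $\eta\le c_1/(2C_1)$, small enough also for step (i). Comparison with (6.1) gives $E\|f-\bar f\|^2\gtrsim m\rho$.

For any estimate, $R(\hat F,F)\ge(2m)^{-1}\sum_{i\le m}(\hat F(z_i)-f_i)^2$. So the Bayes risk, averaged over $z$, is $\gtrsim\rho$. Some fixed $z$ has at least the average Bayes risk, and the prior given $z$ is supported on $\mathcal B$. □

**NOTE.** Let $p,q\ge2$, and suppose instead that the design points are independent and uniform, and independent of the errors. Consider least squares on the wavelets of level at most $n\asymp\log N$. By orthogonality and (2.2), its risk averaged over the design is

$$\lesssim2^{-2sn}L^{1-2/q}+2^nL/N .$$

Optimising over $n$ gives the first expression for $\rho_N$ in Theorem B, now for every $s>1/p$. For $s\le1/2$ this is $o(\rho_N)$. In that range, the rate for uniform designs therefore cannot hold without an assumption on the design.

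## 7. Unknown smoothness

It remains to treat $\min(p,q)<2$ and to remove the dependence on $s,p,q$. We do both by choosing the series prior from the data, following the penalised model selection method of Birgé and Massart (2001).

Let $\alpha=(S,\theta)$ range over all series priors with each $\theta_j\in\{1,2^{-1},\dots,2^{-\bar n}\}$. Write $K_\alpha$, $A_\alpha$ and $\|\cdot\|_\alpha$ for the associated matrices and norm. Put

$$\ell_\alpha=\sum_{|j|\le\bar n}\Bigl[\log\binom{|\Lambda_j|}{|S_j|}+\log(|\Lambda_j|+1)+\log(\bar n+1)\Bigr],$$

so that $\sum_\alpha e^{-\ell_\alpha}=1$. Choose $\hat\alpha$ to minimise

$$y'(I-A_\alpha)y+\operatorname{pen}(\alpha),\qquad\operatorname{pen}(\alpha)=8v\operatorname{tr}A_\alpha+16v\ell_\alpha .$$

Let $\hat F$ be the Bayes estimate for the prior $\hat\alpha$.

**THEOREM 7.1.** *Assume (G), with $v$ known. For all $1\le p,q\le\infty$ and $s>1/p$, this estimate satisfies $ER(\hat F,F)\lesssim\rho_N$ for every design and every $F\in\mathcal B^s_{p,q}$.*

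**PROOF.** Fix $\alpha$ and a vector $g$ in the range of $K_\alpha$. By the variational description of the Bayes estimate,

$$\|\hat F-F\|^2+v\|\hat F\|_{\hat\alpha}^2+\operatorname{pen}(\hat\alpha)\le\|g-F\|^2+v\|g\|_\alpha^2+\operatorname{pen}(\alpha)+2e'(\hat F-g).$$

For any $\beta$, let $B_\beta$ be the smoothing matrix of $K_\alpha+K_\beta$. The squared norm of $\hat F-g$ for the covariance $K_\alpha+K_{\hat\alpha}$ is at most $\|\hat F\|_{\hat\alpha}^2+\|g\|_\alpha^2$. Also, for any $K$ with smoothing matrix $A$ and any $w$ in its range, $w'A^+w=\|w\|^2+v\|w\|_K^2$. Hence

$$2e'(\hat F-g)\le4e'B_{\hat\alpha}e+\tfrac14\bigl(\|\hat F-g\|^2+v\|\hat F\|_{\hat\alpha}^2+v\|g\|_\alpha^2\bigr).$$

Combining the two displays gives

$$\tfrac12\|\hat F-F\|^2\le\tfrac32\|g-F\|^2+\tfrac54v\|g\|_\alpha^2+\operatorname{pen}(\alpha)+4e'B_{\hat\alpha}e-\operatorname{pen}(\hat\alpha).\tag{7.1}$$

Since $0\le B_\beta\le I$, Lemma 3.1 gives

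$$E\exp\Bigl(\frac{e'B_\beta e}{4v}\Bigr)=\det(I-B_\beta/2)^{-1/2}\le e^{\operatorname{tr}B_\beta/2}\le e^{(\operatorname{tr}A_\alpha+\operatorname{tr}A_\beta)/2}.$$

Multiply by $e^{-\operatorname{pen}(\beta)/(16v)}$, sum over $\beta$, and apply Jensen's inequality. This yields

$$E\bigl[4e'B_{\hat\alpha}e-\operatorname{pen}(\hat\alpha)\bigr]\le8v\operatorname{tr}A_\alpha .$$

Substituting in (7.1) and minimising over $g$ and $\alpha$, we obtain

$$ER(\hat F,F)\le32\min_\alpha\bigl\{D(K_\alpha,F)+v\ell_\alpha/N\bigr\}.\tag{7.2}$$

Now take $S$ and $G$ from Lemma 5.2. By (b), (5.2) and (5.1),

$$\sum_ja_j/\sqrt N\lesssim\rho .$$

In particular, each $a_j/\sqrt N$ is at most $1$ for large $N$. Let $\theta_j$ be the smallest permitted value that is at least $a_j/\sqrt N$. Then

$$\frac{a_j^2}{N\theta_j}+\theta_j\le\frac{3a_j}{\sqrt N}+2^{-\bar n}.$$

There are $O(\bar n^d)$ layers, so (3.2) gives $D(K_\alpha,F)\lesssim\rho$. By (c), $\ell_\alpha\lesssim m+\bar n^{d+1}\lesssim m$. The theorem follows from (7.2). □

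Theorems 5.1, 6.1 and 7.1 together prove Theorem B.

**NOTES.** 1. The estimate of Theorem 7.1 searches a very large finite family, and we make no claim about its computational cost. The estimate of Theorem 5.1 is linear in the data.

2. Theorem A does not cover $p\le2/s$ or $q<2$. It shows that cross validation cannot improve on $\tau_N$ under (G), but not that cross validation attains $\tau_N$.
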